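\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\td}{\stackrel{d}{\to}}
\newcommand{\tp}{\stackrel{p}{\to}}
\newcommand{\one}{\mathbf 1_d}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Conditions for a Mean Test with Fixed or Divergent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Qi and Wang (2014) tested the mean of $n$ independent and identically
distributed vectors by applying empirical likelihood to one quadratic and one
linear equation. They derived a chi-square limit from moments of order above two.
We determine when this limit holds. Consider a family of distributions of arbitrary
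dimensions that is closed under linear maps and does not depend on $n$. The limit
holds uniformly over the members for which the linear equation is nontrivial if and
only if the one-dimensional projections are centered and lie uniformly in the domain
of attraction of the normal law. Variances may be infinite. For centered
distributions that change with $n$ and have a nontrivial linear equation, it suffices
that the projections satisfy a truncated Lyapunov condition at sample size $\sqrt n$.
This order is best possible, and the same condition yields the asymptotic power.
For an arbitrary sequence of distributions we give a necessary and sufficient
condition on the two estimating functions. When it fails, there is a subsequence
along which the limit loses degrees of freedom or the test rejects too often at
every sufficiently small level.

\medskip\noindent
\emph{Key words and phrases:} Domain of attraction, empirical likelihood,
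high-dimensional mean, Wilks theorem.
\end{abstract}

\section{Introduction}\label{intro}

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) vectors in
$\R^d$ with distribution $F$, where $F=F_n$ and $d=d_n$ may vary with $n$. Write
$\mu$ and $\Sigma$ for the mean and the covariance matrix when they exist. We consider
testing $H_0\colon\mu=\mu_0$ against $H_a\colon\mu\ne\mu_0$. For a fixed distribution
with a nonsingular covariance matrix, Hotelling's statistic and the empirical
likelihood ratio of Owen (1988, 1990) have a $\chi^2_d$ limit. For growing $d$, normal
limits of the standardized empirical likelihood ratio were obtained under growth
restrictions by Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and
Shen and Xu (2026). Bai and Saranadasa (1996), Chen and Qin (2010) and Cui et al.\
(2020) constructed tests that allow $d>n$. The calibration of these procedures is tied
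to a particular regime for $d$.

Peng, Qi and Wang (2014), henceforth PQW, avoided the choice of a regime by applying
empirical likelihood to the equations
\[
E\{(X_1-\mu_0)^\top(X_2-\mu_0)\}=0,\qquad E\{\one^\top(X_1+X_2-2\mu_0)\}=0,
\]
where $\one=(1,\ldots,1)^\top$. Their main theorem gives a $\chi^2_2$ limit when the
standardized moments of order $2+\delta$ of the two estimating functions are
$o(n^{(\delta+\min(\delta,2))/4})$. They verified this in two settings. The first has
no dependence structure and allows at most $d=o(n^{1/2})$. The second is a linear factor
model with fourth moments, in which $d$ is arbitrary. They obtained the power in the
second setting.

Related tests are due to Wang, Peng and Qi (2013) for two samples, Kim and Ramdas (2024),
who use cross U-statistics, Chatterjee and Ramdas (2025), who use a martingale kernel
statistic, and Ferger (2026), who uses the bootstrap. The validity results in these
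papers give sufficient conditions and assume at least second moments. Peng and Schick
(2013) treated empirical likelihood for triangular arrays under Lindeberg-type conditions.
Cheng, Liu and Liu (2017) extended Owen's univariate theorem to the domain of attraction
of the normal law. Converse theorems are available for Student's statistic (Gin\'e,
G\"otze and Mason, 1997; Mason, 2005, for arrays) and, for a fixed distribution in a
fixed dimension, for its multivariate versions (Gin\'e and G\"otze, 2004; Wang and Zhou,
2026).

These results do not say which high-dimensional distributions admit the chi-square
calibration of PQW. Two difficulties arise. The law of $X_1^\top X_2$ changes with $d$,
so that a theory for one fixed distribution does not apply. Moreover, this law has to be
controlled without knowing how the coordinates depend on each other. We resolve the first
difficulty by a change of measure, which gives an exact criterion for every sequence
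$F_n$ (Theorem~\ref{t1}). We resolve the second by a dimension-free inequality that
transfers a truncated Lyapunov condition from linear to bilinear forms
(Theorem~\ref{t2}). Together they show that, for a fixed family closed under linear maps,
validity in all dimensions is equivalent to a uniform central limit theorem in dimension
one (Theorem~\ref{t3}). The power formula of PQW extends to the setting of
Theorem~\ref{t2} (Theorem~\ref{t4}). The test itself is unchanged, and we make no claim
that it is more powerful than the later procedures.

Section~\ref{main} contains the results. Section~\ref{ex} gives examples, including
those that establish sharpness. The proofs are in Section~\ref{proofs}.

\section{Methodology}\label{main}

Put $m=[n/2]$. Following PQW, define $Y_i(\mu)=(u_i(\mu),v_i(\mu))^\top$ for
$1\le i\le m$ by
\[
u_i(\mu)=(X_i-\mu)^\top(X_{i+m}-\mu),\qquad v_i(\mu)=\one^\top(X_i+X_{i+m}-2\mu),
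\]
and let
\[
\tilde l(\mu)=-2\log\sup\Bigl\{\prod_{i=1}^m(mp_i):\ p_i\ge0,\ \sum_{i=1}^mp_i=1,\
\sum_{i=1}^mp_iY_i(\mu)=0\Bigr\}.
\]
We set $\tilde l(\mu)=\infty$ if no strictly positive weights are feasible. The test with
nominal level $\alpha$ rejects when $\tilde l(\mu_0)>2\log(1/\alpha)$, the upper
$\alpha$-quantile of $\chi^2_2$. We say that \emph{the Wilks theorem holds} if
$\tilde l(\mu_0)\td\chi^2_2$.

Let $h(x)=\max\{-1,\min(x,1)\}$. A sequence of real random variables $\xi=\xi_n$
\emph{satisfies} (N) if there are constants $s=s_n>0$ such that
\begin{equation}\tag{N}
mE\{h(s\xi)^2\}\to1,\qquad mEh(s\xi)\to0,\qquad
mP(|s\xi|>\varepsilon)\to0\quad\text{for all }\varepsilon>0.
\end{equation}
Equivalently, $s$ times the sum of $m$ independent copies of $\xi$ tends in distribution
to $N(0,1)$. Our first result assumes nothing about $F_n$ or $d_n$.

\begin{theorem}\label{t1}
The Wilks theorem holds if and only if $\theta_n^\top Y_1(\mu_0)$ satisfies {\rm(N)} for
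every sequence of nonzero vectors $\theta_n\in\R^2$. If this condition fails, there is a
subsequence along which either $\tilde l(\mu_0)\td\chi^2_r$ with $r\in\{0,1\}$, where
$\chi_0^2=0$, or, for some constants $c,t_0>0$,
\begin{equation}\label{tail}
\liminf P\{\tilde l(\mu_0)>t\}\ge\exp(-t/2+c\sqrt t\,)\qquad\text{for all }t\ge t_0.
\end{equation}
\end{theorem}

When the variances are finite and $H_0$ holds, $u_1$ and $v_1$ are uncorrelated. The
condition then follows if their standardized moments of order $2+\delta$ are
$o(n^{\delta/2})$, so Theorem~\ref{t1} contains Theorem~1 of PQW. It also settles how
large $d$ may be under their two assumptions on the coordinates:
\begin{itemize}
\item[(A1)] the eigenvalues of $\Sigma$ stay in a fixed compact subinterval of $(0,\infty)$;
\item[(A2)] $d^{-1}\sum_{j=1}^dE|X_{1,j}-\mu_j|^{2+\delta}=O(1)$.
\end{itemize}

\begin{corollary}\label{c1}
Fix $\delta>0$ and a sequence $d_n$. The Wilks theorem holds for every sequence $F_n$
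satisfying $H_0$, {\rm(A1)} and {\rm(A2)} if and only if $d_n=o(n^{\delta/(2+\delta)})$.
If {\rm(A2)} is replaced by uniform boundedness of the centered coordinates, the
necessary and sufficient condition is $d_n=o(n)$.
\end{corollary}

The sufficient condition of PQW is the same for $\delta\le2$. For $\delta>2$ and for
bounded coordinates it is $d_n=o(n^{1/2})$.

We now turn to conditions that involve neither $d$ nor the inner product. Let
\[
\phi(x)=\begin{cases}x^2,&|x|\le1,\\ 2|x|-1,&|x|>1,\end{cases}
\qquad \psi(x)=\min(|x|^3,|x|).
\]
For a nondegenerate distribution $F$ with mean $\mu$ and for $p>0$, define
\[
\omega_F(p)=\sup\Bigl\{\frac{E\psi(\xi)}{E\phi(\xi)}:\ \xi=a^\top(X_1-\mu),\ a\in\R^d,\
0<E\phi(\xi)\le p\Bigr\}.
\]
This nondecreasing function takes values in $(0,1]$. It is the largest truncated Lyapunov
ratio of a one-dimensional projection at sample sizes $1/p$ and above.

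\begin{theorem}\label{t2}
Suppose that $F_n$ has a mean, that $\one^\top X_1$ is nondegenerate, and that
\begin{equation}\label{omega}
\omega_{F_n}(m^{-1/2})\to0.
\end{equation}
Then the Wilks theorem holds under $H_0$, whatever the dimensions $d_n$. The statement
becomes false if $m^{-1/2}$ in \eqref{omega} is replaced by any positive sequence
$p_n=o(m^{-1/2})$.
\end{theorem}

For a family that does not move with $n$, the condition on the projections is also
necessary. Take $\mu_0=0$. Let $\F$ be a family of distributions on Euclidean spaces of
arbitrary dimensions which is closed under linear maps: with the law of $X$ it contains
the law of $AX$ for every matrix $A$ of compatible size. Let $\F_+$ consist of the members
with $P(\one^\top X\ne0)>0$, and suppose that it is nonempty. Let $\F_1$ consist of the
univariate members of $\F_+$. We write $\xi\in\F_1$ when the law of $\xi$ belongs to
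$\F_1$. No moments are assumed.

\begin{theorem}\label{t3}
For such a family, not depending on $n$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The Wilks theorem holds for every sequence $F_n\in\F_+$.
\item[\rm(b)] For every sequence $\xi_n\in\F_1$, the sum of $n$ independent copies of
$\xi_n$, multiplied by a suitable positive constant, tends in distribution to $N(0,1)$.
\item[\rm(c)] Every $\xi\in\F_1$ is integrable with mean zero, and
\[
\lim_{x\to\infty}\ \sup_{\xi\in\F_1,\ E|\xi|=1}\
\frac{x^2P(|\xi|>x)}{E\min(\xi^2,x^2)}=0 .
\]
\end{itemize}
\end{theorem}

Statement (a) says that the distribution function of $\tilde l(0)$ converges uniformly
over $\F_+$. For a single distribution, the limit in (c) is L\'evy's criterion for the
domain of attraction of the normal law.

\begin{corollary}\label{c2}
{\rm(i)} Suppose that $\one^\top\Sigma\one>0$ and
$E\{a^\top(X_1-\mu)\}^4\le K_n(a^\top\Sigma a)^2$ for all $a$, with $K_n=o(n^{1/2})$.
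Then \eqref{omega} holds, and so does the Wilks theorem under $H_0$.

{\rm(ii)} Let $X_i=\Gamma Z_i+\mu_0$, where $\Gamma$ is a $d\times J$ matrix and the
coordinates of $Z_i$ are i.i.d.\ with a fixed nondegenerate law $G$. The Wilks theorem
holds for all sequences $(d,J,\Gamma)$ with $\Gamma^\top\one\ne0$ if and only if $G$ has
mean zero and is in the domain of attraction of the normal law.
\end{corollary}

Finally we describe the power. Define $a_n,b_n>0$ by
\[
mE\phi\{u_1(\mu)/a_n\}=mE\phi\{v_1(\mu)/b_n\}=1,
\]
and let $\chi^2_{2,\tau}$ be noncentral chi-square with two degrees of freedom and
noncentrality $\tau$.

\begin{theorem}\label{t4}
Suppose that $F_n$ has a mean $\mu$, that $\one^\top X_1$ is nondegenerate, and that
\eqref{omega} holds. Put
\[
\tau=\frac{m^2\|\mu-\mu_0\|^4}{a_n^2}+\frac{4m^2\{\one^\top(\mu-\mu_0)\}^2}{b_n^2}.
\]
Then $P\{\tilde l(\mu_0)>t\}=P(\chi^2_{2,\tau}>t)+o(1)$ for every $t>0$.
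\end{theorem}

\begin{remark}
In model B of PQW, $X_i=\Gamma Z_i+\mu$, where the coordinates of $Z_i$ are standardized
and their mixed moments of order four factorize. There one can take
$K_n=\max(3,\max_jEZ_{1,j}^4)$. If $K_n$ is bounded, then $a_n^2\sim m\tr(\Sigma^2)$ and
$b_n^2\sim2m\one^\top\Sigma\one$. Hence Theorems 2 and 3 of PQW are special cases of
Theorems~\ref{t2} and~\ref{t4}. Remark~1 of PQW states that $\max_jEZ_{1,j}^4=o(m)$ is
enough. Example~\ref{e2} shows that it is not, and that $o(m^{1/2})$ is the correct order.
\end{remark}

\begin{remark}
Under \eqref{tail}, the limiting size at a small nominal level $\alpha$ is at least
$\alpha\exp\{c\sqrt{2\log(1/\alpha)}\}$. Theorem~\ref{t1} applies to every subsequence.
Thus, for a given sequence $F_n$, if the test is asymptotically valid at some sequence of
levels tending to zero, then it is asymptotically valid at all levels.
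\end{remark}

\begin{remark}
Further equations may be added. Theorem~\ref{t1} is proved for any fixed number $k$ of
estimating functions. The proof of Theorem~\ref{t2} gives a $\chi^2_k$ limit for any $k$
linearly independent random variables of the form
$(X_1-\mu)^\top B(X_2-\mu)+c^\top(X_1+X_2-2\mu)$ with nonrandom $B$ and $c$. Condition
\eqref{omega} is sharp in the sense stated in Theorem~\ref{t2}, but we do not claim that
it is necessary for each individual sequence $F_n$.
\end{remark}

\section{Examples}\label{ex}

Simulations of the test can be found in PQW. Here we illustrate the scope and the
sharpness of the conditions analytically, with $\mu_0=0$. We use repeatedly that
$\tilde l(0)=\infty$ when the numbers $\theta^\top Y_i(0)$ are all nonnegative and not
all zero for some $\theta$.

\begin{example}[Heavy tails]
The moving average model simulated by PQW has $X_{1,1}=W_1$ and $X_{1,j}=W_{j-1}+W_j$
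for $j\ge2$, with i.i.d.\ $W_j$. If $W_j$ has the $t$ distribution with $\nu$ degrees of
freedom, their theorem for arbitrary $d$ requires $\nu>4$. Corollary~\ref{c2} covers all
$\nu\ge2$. Next consider the centered multivariate $t$ distributions with a fixed $\nu$,
of all dimensions and with all scatter matrices. Every projection is a multiple of a
univariate $t$ variable. By Theorem~\ref{t3}, the Wilks theorem holds uniformly over the
corresponding family $\F_+$ exactly when $\nu\ge2$.
\end{example}

\begin{example}[The square root]\label{e2}
Let $d=1$ and $\pi=m^{-1/2}$. Let $X_1=\pm\pi^{-1/2}$ with probability $\pi/2$ each, and
$X_1=0$ otherwise. Then $EX_1^2=1$, $EX_1^4=m^{1/2}$, and $\omega_F(p)=(p/\pi)^{1/2}$ for
$p\le\pi$. So $\omega_F(p_n)\to0$ whenever $p_n=o(m^{-1/2})$. However,
$P(u_1\ne0)=1/m$. With probability tending to $e^{-1}$, exactly one $u_i$ is nonzero, and
then $\tilde l(0)=\infty$.
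\end{example}

\begin{example}[The dimension threshold]\label{e3}
Let $R$ have $d$ independent Rademacher coordinates with average $\bar R$. Independently,
let $\eta=\pm1$ with probability $1/(2n)$ each, and $\eta=0$ otherwise. Put
\[
X_1=\eta(n/d)^{1/2}\one+R-\bar R\one .
\]
Then $\mu=0$, $\Sigma=I_d$ and $E|X_{1,j}|^{2+\delta}=O(1+n^{\delta/2}d^{-1-\delta/2})$.
Thus (A2) holds if $d\ge cn^{\delta/(2+\delta)}$, and the coordinates are bounded if
$d\ge cn$. Since $v_i=(nd)^{1/2}(\eta_i+\eta_{i+m})$, exactly one $v_i$ is nonzero with
probability tending to $e^{-1}$. The Wilks theorem therefore fails.
\end{example}

\begin{example}[All directions are needed in Theorem~\ref{t1}]
Let $d=1$ and $p=m^{-3/4}$. Let $X_1=1$ with probability $1-p$, and
$X_1=\pm m^2-(1-p)/p$ with probability $p/2$ each. The mean is zero. By Lindeberg's
theorem, $v_1$ satisfies (N) with $1/s=m^2(2mp)^{1/2}$. Since $mp^2\to0$, with
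probability tending to one each pair $(X_i,X_{i+m})$ contains the value $1$, so that
$v_i-u_i=1$ for all $i$. Hence $u_1$ satisfies (N) as well, and yet
$P\{\tilde l(0)=\infty\}\to1$.
\end{example}

\begin{example}[The order $\sqrt t$ in \eqref{tail}]
Let $d=1$. Draw $X_1$ from $N(m^{-1/2},1)$ with probability $1-m^{-2}$, and otherwise set
it equal to the constant that makes $EX_1=0$. With probability tending to one the sample
agrees with a normal sample, so Theorem~\ref{t4} gives $\tilde l(0)\td\chi^2_{2,2}$. The
tail of this limit is at most $\exp(-t/2+\sqrt{2t})$ for $t\ge2$.
\end{example}

\section{Proofs}\label{proofs}

We suppress the index $n$ where possible. For $Y_1,\ldots,Y_m\in\R^k$, the empirical
likelihood statistic for the mean zero has the dual form
\begin{equation}\label{dual}
\ell=2\sup_{\theta\in\R^k}\sum_{i=1}^m\log(1+\theta^\top Y_i),
\end{equation}
where $\log x=-\infty$ for $x\le0$; see Owen (2001, Chapter~3). Both sides are infinite
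when $0$ is not in the relative interior of the convex hull of the $Y_i$. By \eqref{dual},
$\ell$ is invariant under invertible linear maps, and it dominates the statistic computed
from any one-dimensional projection.

We use the classical normal convergence criterion (Kallenberg, 2002, Chapters 5 and 15).
If $\zeta_j=\zeta_{nj}$ are independent within each row and
\begin{equation}\label{crit}
\sum_jE\{h(\zeta_j)^2\}\to1,\qquad\sum_j|Eh(\zeta_j)|\to0,\qquad
\sum_jP(|\zeta_j|>\varepsilon)\to0\quad\text{for all }\varepsilon>0,
\end{equation}
then $\sum_j\zeta_j\td N(0,1)$. The converse holds for i.i.d.\ rows whose lengths tend to
infinity.

If (N) holds with the scale $s$, then $mE\{h(cs\xi)^2\}\to c^2$ for each $c>0$, because
$h(cs\xi)=ch(s\xi)$ outside an event of probability $o(1/m)$. Therefore
$mP(\xi\ne0)\to\infty$. Also, by monotonicity in $c$, any $s'$ with
$mE\{h(s'\xi)^2\}\to1$ satisfies $s'/s\to1$, so (N) holds with $s'$ too. We refer to this
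as \emph{uniqueness of the scale}.

The function $\phi$ is convex, and $\psi\le\phi$. For $c>0$ and $0<\varepsilon\le1$,
\begin{gather}
\phi(cx)\le\max(c,c^2)\phi(x),\quad \phi(x+y)\le2\phi(x)+2\phi(y),\quad
\psi(cx)\le\max(1,c^3)\psi(x),\label{el1}\\
\phi(x)-h(x)^2=2|x-h(x)|\le2\psi(x),\qquad
I(|x|>\varepsilon)\le\varepsilon^{-3}\psi(x).\label{el2}
\end{gather}
For independent $\zeta_j$ with mean zero, \eqref{el2} gives
$|Eh(\zeta_j)|\le E\psi(\zeta_j)$ and hence the implications
\begin{align}
\sum_jE\phi(\zeta_j)=1,\ \ \sum_jE\psi(\zeta_j)\to0\quad&\Longrightarrow\quad
\text{\eqref{crit} holds},\label{imp1}\\
\sum_jE\phi(\zeta_j)\to0\quad&\Longrightarrow\quad
\sum_j\zeta_j\tp0\ \text{ and }\ \sum_j\zeta_j^2\tp0.\label{imp2}
\end{align}

The first lemma is Owen's quadratic expansion.

\begin{lemma}\label{l1}
If $V=\sum_iY_i=O_p(1)$, $\sum_iY_iY_i^\top\tp I_k$ and $\max_i\|Y_i\|\tp0$, then
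$\ell=\|V\|^2+o_p(1)$.
\end{lemma}

\begin{proof}
Fix $R>0$. By Taylor's formula,
$\sum_i\log(1+\theta^\top Y_i)=\theta^\top V-\|\theta\|^2/2+o_p(1)$ uniformly in
$\|\theta\|\le R$. If $\|V\|\le R/4$, the quadratic is at most $-R^2/4$ on the boundary
of this ball, and its maximum over the ball is $\|V\|^2/2$. The sum is concave and
vanishes at $\theta=0$. So, except on an event of vanishing probability, its supremum is
attained in the ball whenever $\|V\|\le R/4$. Let $R\to\infty$.
\end{proof}

Building a matrix normalization from conditions on projections goes back to Hahn and
Klass (1981). We give a direct argument with an Auerbach basis.

\begin{lemma}\label{l2}
Let $Y_1,\ldots,Y_m$ be i.i.d.\ in $\R^k$, with $k$ fixed. If $\theta_n^\top Y_1$
satisfies {\rm(N)} for every sequence $\theta_n\ne0$, then $\ell\td\chi^2_k$.
\end{lemma}

\begin{proof}
The function $q(\theta)=mE\{h(\theta^\top Y_1)^2\}$ is continuous and $q(0)=0$. For large
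$n$ we have $mP(\theta^\top Y_1\ne0)>1$ for all $\theta\ne0$. By Fatou's lemma,
$C=\{q\le1\}$ is then a compact neighborhood of $0$. Choose
$\theta_1,\ldots,\theta_k\in C$ to maximize $|\det(\theta_1,\ldots,\theta_k)|$.
Maximality gives $q(\theta_j)=1$. By Cramer's rule, each point of $C$ equals
$\sum_jc_j\theta_j$ with $\max_j|c_j|\le1$.

Let $Z_i=(\theta_j^\top Y_i)_{j\le k}$, and obtain $\bar Z_i$ by applying $h$ to each
coordinate. Uniqueness of the scale gives
\[
mP(Z_1\ne\bar Z_1)\to0,\qquad mE\bar Z_1\to0,\qquad mE\|\bar Z_1\|^3\to0 .
\]
Put $S=mE\bar Z_1\bar Z_1^\top$. If $\max_j|c_j|=2$, then
\[
1<q\Bigl(\sum_jc_j\theta_j\Bigr)\le c^\top Sc+mP(Z_1\ne\bar Z_1).
\]
So the smallest eigenvalue of $S$ is at least $\{1-o(1)\}/(4k)$. By Lyapunov's theorem
and Chebyshev's inequality, the vectors $S^{-1/2}\bar Z_i$ satisfy the assumptions of
Lemma~\ref{l1} with $V\td N(0,I_k)$. With probability tending to one they equal
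$S^{-1/2}Z_i$, which are images of the $Y_i$ under one invertible linear map.
\end{proof}

The next lemma uses Cram\'er's change of measure, with the dual likelihood as the density.
When (N) fails, the expectation of this likelihood grows at least exponentially in the
multiplier, and this forces a heavy upper tail for $\ell$.

\begin{lemma}\label{l3}
Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ real variables with $mE\{h(\xi_1)^2\}=1$. If
{\rm(N)} fails, then their statistic $\ell$ satisfies \eqref{tail} along a subsequence.
\end{lemma}

\begin{proof}
Put $\eta_i=h(\xi_i)$ and $\sigma_n(dx)=mx^2P(\eta_1\in dx)$, a probability measure on
$[-1,1]$. If $mE\eta_1\to0$ and $\sigma_n$ tended weakly to the point mass $\delta_0$,
then (N) would hold. So along a subsequence, $mE\eta_1\to b\in[-\infty,\infty]$ and
$\sigma_n\to\sigma$ weakly, with $(b,\sigma)\ne(0,\delta_0)$. Changing the sign of the
$\xi_i$ if necessary, we may assume that either $b>0$, or $b=0$ and $\sigma[-1,0)>0$.

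Suppose first that $b=\infty$. The event $\{\max_i|\xi_i|\le1\}$ has probability at least
$(1-1/m)^m$. On this event,
\[
\ell\ge2\sum_i\log(1+\eta_i/2)\ge\sum_i\eta_i-\tfrac12\sum_i\eta_i^2 .
\]
The right side tends to infinity in probability. Hence $\liminf P(\ell>t)\ge e^{-1}$ for
all $t$, which implies \eqref{tail}.

Now let $b<\infty$. For $\lambda\ge2$ put $g=g(x)=(1+\lambda x)_+$ and
$W=\prod_ig(\eta_i)$. Since $\lambda\ge1$, we have $g(\eta_i)\le(1+\lambda\xi_i)_+$, so
$W\le e^{\ell/2}$. For every $s>0$, weak convergence of $\sigma_n$ gives
\begin{equation}\label{Psi}
EW^s\to e^{\Psi(s)},\qquad
\Psi(s)=s\lambda b+\int\frac{g^s-1-s\lambda x}{x^2}\,\sigma(dx).
\end{equation}
Here and below, integrands are extended continuously to $x=0$, and $0\log0=0$. Since
$g-1-\lambda x=(-1-\lambda x)_+$, our choice of sign provides $\kappa>0$ such that
\begin{equation}\label{gain}
\Psi(1)\ge4\kappa\lambda\qquad\text{for all large }\lambda .
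\end{equation}
Define the continuous function
\[
H(\lambda)=\lambda b+\int\frac{g\log g-\lambda x}{x^2}\,\sigma(dx)
=\Psi(1)+\int\frac{g\log g-g+1}{x^2}\,\sigma(dx).
\]
From $0\le g\log g-g+1\le(g-1)^2\le\lambda^2x^2$ and
$(-1-\lambda x)_+\le\lambda^2x^2$ we obtain
\begin{equation}\label{H}
\Psi(1)\le H(\lambda)\le b\lambda+2\lambda^2 .
\end{equation}

Let $Q_n$ be the probability measure with density $W/EW$. We apply \eqref{Psi} and the
continuity theorem for moment generating functions (Curtiss, 1942). For fixed $\lambda$,
the law of $\{\log W-H(\lambda)\}/\lambda$ under $Q_n$ converges to a law $\nu_\lambda$.
For $|\beta|\le1$ and $r=\beta/\lambda$,
\[
\log\int e^{\beta y}\nu_\lambda(dy)=\Psi(1+r)-\Psi(1)-rH(\lambda)
=\int\frac{g^{1+r}-g-rg\log g}{x^2}\,\sigma(dx).
\]
For $g>0$, the last numerator lies between $0$ and $\frac12r^2g\max(1,g^r)\log^2g$.
Recall that $y\log^2y\le(y-1)^2$ for $y>0$. If $g\ge1$, then
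$g^r\le(1+\lambda)^{1/\lambda}\le e$. If $g<1$, then $g\max(1,g^r)\le g^{1/2}$ and
$g^{1/2}\log^2g\le4(1-g^{1/2})^2\le4(1-g)^2$. In both cases the integrand is at most
$2\beta^2$. It equals $\beta^2/2$ at $x=0$. As $\lambda\to\infty$, it is eventually zero
for fixed $x<0$, and it is $O(\lambda^{-1}\log^2\lambda)$ for fixed $x>0$. By dominated
convergence, $\nu_\lambda$ tends to the possibly degenerate law $N(0,\sigma\{0\})$. Hence
there is $\rho>0$ with $\nu_\lambda(-\kappa,\kappa)\ge\rho$ for all large $\lambda$.

Put $t=2\{H(\lambda)-\kappa\lambda\}$. For large $\lambda$, \eqref{gain} yields
\begin{align*}
\liminf P(\ell>t)&\ge\liminf P\{|\log W-H(\lambda)|<\kappa\lambda\}\\
&\ge\liminf\,(EW)\,e^{-H(\lambda)-\kappa\lambda}\,
Q_n\{|\log W-H(\lambda)|<\kappa\lambda\}\\
&\ge\rho\exp\{-t/2+\Psi(1)-2\kappa\lambda\}\ \ge\ \rho\exp(-t/2+2\kappa\lambda).
\end{align*}
By \eqref{gain} and \eqref{H}, $6\kappa\lambda\le t\le5\lambda^2$ for large $\lambda$.
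Since $t$ is continuous in $\lambda$, every large $t$ arises in this way, with
$\lambda\ge(t/5)^{1/2}$. This proves \eqref{tail}.
\end{proof}

Maller (1981) proved that the product of two independent scalar variables in the domain
of attraction of the normal law stays in that domain. The following inequality is a
quantitative counterpart for bilinear forms, with a constant free of the dimension.

\begin{lemma}\label{l4}
Let $X,X'$ be independent with a common nondegenerate law $F$ of mean zero, and let
$w=X^\top BX'$ for a nonrandom matrix $B$. If $E\phi(w)\le p^2$, then
\[
E\psi(w)\le4\,\omega_F(p)^{1/3}E\phi(w).
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_F(p)$, $M(x)=E\phi(x^\top BX')$ and $M'(x)=E\phi(X^\top Bx)$. Let
$A=\{M(X)>p\}$ and $A'=\{M'(X')>p\}$. Since $EM(X)=EM'(X')=E\phi(w)\le p^2$, both events
have probability at most $p$. Conditioning on $X$, and then on $X'$, gives
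\[
E\{\psi(w);A^c\}\le\omega E\phi(w),\qquad E\{\psi(w);A'^c\}\le\omega E\phi(w).
\]
It remains to treat $A\cap A'$. Fix $x$ with $M(x)>p$, and put $a=M(x)/p>1$ and
$\xi=x^\top BX'/a$. By \eqref{el1}, $E\phi(\xi)\le p$, so $E\psi(\xi)\le\omega p$. For
$0<\varepsilon\le1$ we have $|y|\le\varepsilon+\varepsilon^{-2}\psi(y)$. Taking
$\varepsilon=\omega^{1/3}$, we get
\[
E\{|x^\top BX'|;A'\}\le a\{\varepsilon P(A')+\varepsilon^{-2}\omega p\}
\le2\omega^{1/3}M(x).
\]
Integrate over $x$ and use $\psi(w)\le|w|$. This gives
$E\{\psi(w);A\cap A'\}\le2\omega^{1/3}E\phi(w)$. Add the three bounds and recall that
$\omega\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We argue for i.i.d.\ $Y_i\in\R^k$ with any fixed $k$. Sufficiency is Lemma~\ref{l2}. We
show by induction on $k$ that, if the condition fails, then along a subsequence either
\eqref{tail} holds or $\ell\td\chi^2_r$ for some $r<k$. Both possibilities exclude the
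limit $\chi^2_k$, whose tail is $\exp\{-t/2+O(\log t)\}$.

Choose $\theta_n\ne0$ such that $\xi_1$ violates (N), where $\xi_i=\theta_n^\top Y_i$. If
$mP(\xi_1\ne0)>1$ for all large $n$, rescale $\theta_n$ so that $mE\{h(\xi_1)^2\}=1$.
Then Lemma~\ref{l3} gives \eqref{tail}.

Otherwise $mP(\xi_1\ne0)\to\gamma\in[0,1]$ along a subsequence. If $\gamma>0$, exactly
one $\xi_i$ is nonzero with probability tending to $\gamma e^{-\gamma}$. In that event
$\ell=\infty$, so \eqref{tail} holds. If $\gamma=0$, then with probability tending to one
all $Y_i$ are orthogonal to $\theta_n$, and $\ell$ equals the statistic of their
projections onto that hyperplane. For $k=1$ this statistic is zero. For $k>1$, apply
Lemma~\ref{l2} if the projected vectors satisfy the condition, and the induction
hypothesis if they do not.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Take $\mu_0=0$ and $q=2+\delta$. The variables $u_1$ and $v_1$ are centered and
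uncorrelated. Their variances $\tr(\Sigma^2)$ and $2\one^\top\Sigma\one$ are of exact
order $d$ by (A1). By (A2), $E\|X_1\|^q=O(d^{q/2})$. The Cauchy--Schwarz inequality then
shows that $E|u_1|^q$ and $E|v_1|^q$ are $O(d^q)$. So every standardized linear
combination of $u_1$ and $v_1$ has $q$th absolute moment $O(d^{q/2})$. This is
$o(m^{\delta/2})$ when $d=o(n^{\delta/q})$, and Lyapunov's theorem gives (N). For bounded
coordinates, $u_1$ and $v_1$ are $O(d)$, so the standardized third absolute moments are
$O(d^{1/2})$. This is $o(m^{1/2})$ when $d=o(n)$. In both cases Theorem~\ref{t1} applies.

If the growth condition fails, use Example~\ref{e3} along a subsequence on which it is
violated, and independent Rademacher coordinates for the remaining $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $\mu=\mu_0=0$, and write $X=X_1$, $X'=X_{m+1}$ and $\omega=\omega_F(m^{-1/2})$. For
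$\theta\ne0$, the variable $\xi=\theta^\top Y_1$ has the form
\[
\xi=w+z+z',\qquad w=X^\top BX',\quad z=c^\top X,\quad z'=c^\top X',
\]
with $B=\theta_1I_d$ and $c=\theta_2\one$. It is integrable, with $E(\xi\mid X)=z$ and
$E(\xi\mid X')=z'$. It is not almost surely zero. Indeed, if $\theta_2\ne0$, then $z$ is
nondegenerate. If $\theta_2=0$, note that $X^\top X'>0$ when both vectors are close to
the same nonzero point of the support of $F$.

Rescale $\theta$ so that $mE\phi(\xi)=1$. By Jensen's inequality,
$E\phi(z)=E\phi(z')\le1/m$. Since $w=\xi-z-z'$, convexity also gives
$E\phi(w/3)\le1/m$. Therefore the definition of $\omega$ and Lemma~\ref{l4} with
$p=m^{-1/2}$ give
\[
mE\psi(z)=mE\psi(z')\le\omega,\qquad mE\psi(w/3)\le4\omega^{1/3}.
\]
As $|\xi|\le5\max(|w|/3,|z|,|z'|)$, it follows from \eqref{el1} that
\begin{equation}\label{lyap}
mE\psi(\xi)\le750\,\omega^{1/3}\to0 .
\end{equation}
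By \eqref{imp1}, $\xi$ satisfies (N), and Theorem~\ref{t1} gives the Wilks theorem. The
last assertion follows from Example~\ref{e2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For $\xi\in\F_1$ put
\[
U(x)=E\min(\xi^2,x^2)=\int_0^x2yP(|\xi|>y)\,dy .
\]
We use a standard bound of Karamata type. If $y^2P(|\xi|>y)\le\varepsilon U(y)$ for all
$y\ge x_0$, then integration of $(\log U)'(y)\le2\varepsilon/y$ gives
\begin{equation}\label{potter}
U(y)\le U(x)(y/x)^{2\varepsilon}\qquad\text{for }y\ge x\ge x_0 .
\end{equation}

(a)$\Rightarrow$(b). Let $F_n$ be the law of $\xi_n$. By Theorem~\ref{t1}, $v_1$
satisfies (N). The sum $\sum_iv_i$ is a sum of $2m$ independent copies of $\xi_n$. By the
converse part of \eqref{crit}, $\xi_n$ satisfies (N) with $2m$ in place of $m$, and hence
also with $n$ in place of $m$.

(b)$\Rightarrow$(c). We claim that for each $\varepsilon>0$ there is $\gamma>0$ such
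that, for all $\xi\in\F_1$,
\begin{equation}\label{claim}
E\{h(\xi)^2\}\le\gamma\quad\Longrightarrow\quad
P(|\xi|>1)+|Eh(\xi)|\le\varepsilon E\{h(\xi)^2\}.
\end{equation}
Otherwise there are $\xi^{(j)}\in\F_1$ that violate the last inequality and for which the
integer parts $n_j$ of $1/E\{h(\xi^{(j)})^2\}$ increase strictly to infinity. Apply (b)
to a sequence whose $n_j$th term is $\xi^{(j)}$. Uniqueness of the scale gives
$n_j\{P(|\xi^{(j)}|>1)+|Eh(\xi^{(j)})|\}\to0$, a contradiction.

Apply \eqref{claim} to $\xi/y$, noting that $E\{h(\xi/y)^2\}=U(y)/y^2\to0$ as
$y\to\infty$. With $\varepsilon=1/4$, \eqref{potter} gives $U(y)=O(y^{1/2})$. Thus
$P(|\xi|>y)=O(y^{-3/2})$ and $\xi$ is integrable. Moreover,
\[
|E\xi|=\lim_{y\to\infty}y|Eh(\xi/y)|\le\lim_{y\to\infty}U(y)/y=0 .
\]
If $E|\xi|=1$, then $U(x)/x^2\le1/x$. So \eqref{claim} bounds the ratio in (c) by
$\varepsilon$ for all $x\ge1/\gamma$.

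(c)$\Rightarrow$(a). Fix $\varepsilon\le1/4$, and choose $x_0\ge1$ such that the
supremum in (c) is at most $\varepsilon$ for $x\ge x_0$. Let $\xi\in\F_1$ with
$E|\xi|=1$, and let $x\ge x_0$. Splitting the first integral below at $x_0$ and using
\eqref{potter} in the second, we find
\begin{align*}
E\psi(\xi/x)&=\frac3{x^3}\int_0^xy^2P(|\xi|>y)\,dy+\frac1x\int_x^\infty P(|\xi|>y)\,dy\\
&\le\Bigl(\frac{3x_0}{2x}+3\varepsilon+2\varepsilon\Bigr)\frac{U(x)}{x^2}
\le\Bigl(\frac{3x_0}{2x}+5\varepsilon\Bigr)E\phi(\xi/x).
\end{align*}
For any $x>0$, if $E\phi(\xi/x)\le p<x_0^{-2}$, then $\phi(1/x)\le p$ by Jensen's
inequality, so $x\ge p^{-1/2}>x_0$. Every nonzero projection of a member of $\F_+$ is of
the form $\xi/x$. Hence $\omega_F(p)\le5\varepsilon+\frac32x_0p^{1/2}$ for all
$F\in\F_+$ and $p<x_0^{-2}$. Consequently,
\begin{equation}\label{unif}
\sup_{F\in\F_+}\omega_F(p)\to0\qquad\text{as }p\to0,
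\end{equation}
and Theorem~\ref{t2} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
(i) Let $\xi$ be a centered projection with variance $s^2>0$, and write $K=K_n$. Then
$E\psi(\xi)\le E|\xi|^3\le K^{1/2}s^3$. Since $x^2-|x|^3\le\phi(x)\le x^2$,
\[
s^2(1-K^{1/2}s)\le E\phi(\xi)\le s^2 .
\]
At $s^2=1/(4K)$ the lower bound equals $1/(8K)$, and $E\phi(c\xi)$ increases with $c>0$.
So $E\phi(\xi)\le p<1/(8K)$ forces $s^2<1/(4K)$, and then $s^2/2\le E\phi(\xi)\le p$.
Thus $\omega_F(p)\le(8Kp)^{1/2}$ for $p<1/(8K)$, which gives \eqref{omega}.

(ii) Take $\mu_0=0$, and let $\F$ be the family of all laws of $\Gamma Z_1$. As $G$ is
nondegenerate, $\F_+$ corresponds to $\Gamma^\top\one\ne0$. Necessity follows from
(a)$\Rightarrow$(c) in Theorem~\ref{t3}.

Conversely, let $G$ be centered and in the domain of attraction of the normal law. Then
\eqref{unif}, applied to the linear images of a single variable with law $G$, gives
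$\omega_G(p)\to0$ as $p\to0$. Given nonzero vectors $a=a^{(n)}$, rescale them so that
$n\sum_jE\phi(a_jZ_{1,j})=1$. Then
\[
n\sum_jE\psi(a_jZ_{1,j})\le\omega_G(1/n)\to0 .
\]
By \eqref{imp1}, $\sum_{i\le n}\sum_ja_jZ_{i,j}\td N(0,1)$. This is statement (b) of
Theorem~\ref{t3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Translate so that $\mu=0$. Write $\Delta=-\mu_0$, $a=a_n$, $b=b_n$, $u_i=u_i(0)$,
$v_i=v_i(0)$, $p=m^{-1/2}$ and $\omega=\omega_F(p)$. Put $\tau_1=m\|\Delta\|^2/a$ and
$\tau_2=2m\one^\top\Delta/b$, so that $\tau=\tau_1^2+\tau_2^2$. With
$r_i=\Delta^\top(X_i+X_{i+m})$,
\begin{equation}\label{dec}
\frac{u_i(\mu_0)}a=\frac{u_i}a+\frac{r_i}a+\frac{\tau_1}m,\qquad
\frac{v_i(\mu_0)}b=\frac{v_i}b+\frac{\tau_2}m .
\end{equation}

We first show that, when $\Delta\ne0$,
\begin{equation}\label{r}
mE\phi\{r_1/(a\tau_1^{1/2})\}\le20(p+2\omega)\to0 .
\end{equation}
Let $e=\Delta/\|\Delta\|$. We may assume that $e^\top X_1$ is nondegenerate. Choose $c>0$
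with $E\phi(e^\top X_1/c)=p$, and put $f_i=h(e^\top X_i/c)$. Then $Ef_1^2\le p$. Since
$xh(x)\ge\phi(x)/2$, also $E(f_1e^\top X_1)\ge cp/2$. Young's inequality
$xy\le\phi(x)+y^2/4$, valid for $|y|\le2$, gives
\[
\frac{c^2p^2}4\le\|E(f_1X_1)\|^2=E(u_1f_1f_{m+1})\le a\Bigl(\frac1m+\frac{p^2}4\Bigr)
=\frac{5ap^2}4 .
\]
So $c^2\le5a$. The variables $\zeta_i=e^\top X_i/(5a)^{1/2}$ therefore satisfy
$E\phi(\zeta_1)\le p$ and $E\psi(\zeta_1)\le\omega p$. From
$\phi(px)\le p^2\phi(x)+2p\psi(x)$ we get $mE\phi(p\zeta_1)\le p+2\omega$. As
$r_1/(a\tau_1^{1/2})=5^{1/2}p(\zeta_1+\zeta_{m+1})$, \eqref{r} follows from \eqref{el1}.

By a subsequence argument, it is enough to consider the following two cases.

Suppose that $\tau_1$ and $\tau_2$ have finite limits. By \eqref{lyap}, $mE\psi(u_1/a)$
and $mE\psi(v_1/b)$ tend to zero, so both variables satisfy (N) with $s=1$. Write
$v_1/b=z+z'$, with $z=\one^\top X_1/b$ and $z'=\one^\top X_{m+1}/b$. As in the proof of
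Theorem~\ref{t2}, $mE\psi(z)\to0$. Hence $h(v_1/b)=h(z)+h(z')$ outside an event of
probability $o(1/m)$. Because $E(u_1\mid X_1)=0$,
\[
|E\{h(u_1/a)h(z)\}|\le E|h(u_1/a)-u_1/a|\le E\psi(u_1/a)=o(1/m),
\]
and the same holds for $z'$. Thus $mE\{h(u_1/a)h(v_1/b)\}\to0$. Applying Lyapunov's
theorem and Chebyshev's inequality to the truncated vectors, we see that
$(u_i/a,v_i/b)^\top$ satisfy the assumptions of Lemma~\ref{l1} with $V\td N(0,I_2)$. By
\eqref{r} and \eqref{imp2}, the remaining terms in \eqref{dec} have sum
$(\tau_1,\tau_2)^\top+o_p(1)$ and sum of squares $o_p(1)$. Lemma~\ref{l1} now gives the
noncentral limit.

Suppose next that $\tau_1\to\infty$ or $|\tau_2|\to\infty$. Consider, respectively,
\[
u_i(\mu_0)/(a\tau_1^{1/2})\qquad\text{or}\qquad
\operatorname{sgn}(\tau_2)\,v_i(\mu_0)/(b|\tau_2|^{1/2}).
\]
By \eqref{el1}, \eqref{dec} and \eqref{r}, these variables have the form $\gamma+\xi_i$,
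where $m\gamma\to\infty$, $E\xi_i=0$ and $mE\phi(\xi_1)\to0$. Put
$\gamma'=\min(\gamma,m^{-1/2})$. By \eqref{dual} and \eqref{imp2}, with probability
tending to one,
\[
\tfrac12\tilde l(\mu_0)\ge\sum_i\log(1+\gamma'+\xi_i)
\ge m\gamma'+\sum_i\xi_i-\sum_i(\gamma'+\xi_i)^2\ge m\gamma'-3 .
\]
Since $m\gamma'\to\infty$, both probabilities in the theorem tend to one.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: By an example of a two
sample problem. \emph{Statist. Sinica} \textbf{6} 311--329.
\item Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test.
arXiv:2510.11853.
\item Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical
likelihood. \emph{Biometrika} \textbf{96} 711--722.
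\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with
applications to gene-set testing. \emph{Ann. Statist.} \textbf{38} 808--835.
\item Cheng, C., Liu, Y. and Liu, Z. (2017). Empirical likelihood ratio under infinite
second moment. \emph{Comm. Statist. Theory Methods} \textbf{46}.
\item Cui, X., Li, R., Yang, G. and Zhou, W. (2020). Empirical likelihood test for a
large-dimensional mean vector. \emph{Biometrika} \textbf{107} 591--607.
\item Curtiss, J. H. (1942). A note on the theory of moment generating functions.
\emph{Ann. Math. Statist.} \textbf{13} 430--433.
\item Ferger, D. (2026). Tests for the mean of high-dimensional data. arXiv:2605.16033.
\item Gin\'e, E. and G\"otze, F. (2004). On standard normal convergence of the
multivariate Student $t$-statistic for symmetric random vectors. \emph{Electron. Commun.
Probab.} \textbf{9} 162--171.
\item Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic
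asymptotically standard normal? \emph{Ann. Probab.} \textbf{25} 1514--1531.
\item Hahn, M. G. and Klass, M. J. (1981). The multidimensional central limit theorem for
arrays normed by affine transformations. \emph{Ann. Probab.} \textbf{9} 611--623.
\item Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of
empirical likelihood. \emph{Ann. Statist.} \textbf{37} 1079--1111.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer,
New York.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross
U-statistics. \emph{Bernoulli} \textbf{30} 683--711.
\item Maller, R. A. (1981). A theorem on products of random variables, with application
to regression. \emph{Austral. J. Statist.} \textbf{23} 177--185.
\item Mason, D. M. (2005). The asymptotic distribution of self-normalized triangular
arrays. \emph{J. Theoret. Probab.} \textbf{18} 853--870.
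\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single
functional. \emph{Biometrika} \textbf{75} 237--249.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann.
Statist.} \textbf{18} 90--120.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC, Boca Raton.
\item Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit
testing. \emph{Bernoulli} \textbf{19} 954--981.
\item Peng, L., Qi, Y. and Wang, F. (2014). Test for a mean vector with fixed or
divergent dimension. \emph{Statist. Sci.} \textbf{29} 113--127.
\item Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical
likelihood. arXiv:2612.22418.
\item Wang, R., Peng, L. and Qi, Y. (2013). Jackknife empirical likelihood test for
equality of two high dimensional means. \emph{Statist. Sinica} \textbf{23} 667--690.
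\item Wang, S. and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of
attraction of the normal law. arXiv:2611.14977.
\end{list}

\end{document}
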